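# A Second-Moment Proof of Lalley's Noise Removal Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orbit of a homeomorphism of a compact subset of $\mathbb R^d$ is observed up to time $m$, with independent mean zero errors bounded by $\delta<\Delta/5$, where $\Delta$ is a separation threshold. A short proof is given of Lalley's theorem that, under sensitive dependence on initial conditions, his Smoothing Algorithm D is weakly consistent for all windows $\kappa_m\to\infty$ with $\kappa_m=o(\log m)$. The only probabilistic ingredient is a second moment estimate. The same estimate yields a weakly consistent filter under the weak orbit separation property, with the same noise bound and windows. This filter differs from Lalley's Algorithm W, whose stated consistency theorem is shown to fail for slowly growing windows.

## 1 Introduction

How much probability theory is needed to show that an orbit $\{x_n\}$ of an unknown dynamical system can be recovered from the observations

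$$y_n=x_n+e_n,\qquad 0\le n\le m\,? \tag{1}$$

The natural estimate of $x_n$ averages the values $y_\nu$ over those times $\nu$ near which the data look as they do near $n$. The difficulty is that these times are selected using the very errors that are to be averaged away. Lalley proved consistency for hyperbolic systems in [3]. The main result of [4] is that recovery remains possible, for small bounded noise, whenever orbits separate. It is stated in two forms, with outlines of proof: Theorem 2 of [4] assumes sensitive dependence, and Theorem 3 assumes weak orbit separation. Lalley and Nobel [5] proved the first form using McDiarmid's inequality. We know of no published proof of the second.

The purpose of this note is to handle the random selection in both cases by one elementary lemma. Section 2 proves Theorem 2 of [4] as stated. Theorem 3 of [4] cannot be proved as stated, because its filter need not be consistent (Section 4). Section 3 therefore keeps its hypotheses and its conclusion, and changes the rule for selecting times.

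Throughout, the orbit is fixed, and the errors $e_n$ are independent, have mean zero, and satisfy $|e_n|\le\delta$ for a given $\delta>0$. They need not be identically distributed.

**Definition 1.** A *dynamical system* is a homeomorphism $F$ of a compact set $\Lambda\subset\mathbb R^d$. Its *orbits* are the sequences $x_n=F^nx$, $n\in\mathbb Z$.

**Definition 2.** A *filter* computes estimates $\hat x_n$ from $y_0,\dots,y_m$. It is *weakly consistent* if, for every orbit,

$$R_m=\frac1m\sum_{n=1}^m|\hat x_n-x_n|\longrightarrow0\quad\text{in probability}.$$

All the filters below use an integer window size $k=\kappa_m$ such that

$$k\to\infty,\qquad k/\log m\to0. \tag{2}$$

We take $m$ large and write

$$I=\{k,\dots,m-k\},\qquad J=\{j:0<|j|\le k\},\qquad \operatorname{Av}_S f_\nu=\frac1{|S|}\sum_{\nu\in S}f_\nu .$$

For $n\notin I$ the filters return $\hat x_n=y_n$. These indices contribute at most $2k\delta/m$ to $R_m$, and will be ignored.

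## 2 Sensitive Dependence

**Definition 3.** $F$ has *sensitive dependence on initial conditions*, with threshold $\Delta$, if $|F^jx-F^jx'|\le\Delta$ for all $j\in\mathbb Z$ forces $x=x'$.

**Smoothing Algorithm D** ([3, 4]): For $n\in I$, put $\hat x_n=\operatorname{Av}_{A_n}y_\nu$, where

$$A_n=\{\nu\in I:\ |y_{\nu+j}-y_{n+j}|<3\delta\ \text{ for all }|j|\le k\}. \tag{3}$$

**Theorem 1.** *Let $F$ have sensitive dependence with threshold $\Delta$, let $\delta<\Delta/5$, and assume (2). Then Algorithm D satisfies $ER_m\to0$, uniformly over orbits. In particular, it is weakly consistent.*

The dynamical part of the proof is that of [4, 5]. In particular, the removal of the test $j=0$ from (3) is Lemma 2 of [5]. The simplification is in the treatment of the noise. In [5] one deletes the times near $n$, conditions on the errors near $n$, applies McDiarmid's inequality, and takes a union bound over the $n$ that have many matches, leaving the other $n$ to a separate count. The following lemma replaces all of these steps.

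**Lemma 1.** *Let $S_n\subset I$, for $n\in I$, be random sets, and let $N$ be a constant. Suppose that*

*(a) each event $\{\nu\in S_n\}$ is determined by the errors $e_{n+j},e_{\nu+j}$ with $j\in J$;*

*(b) $I$ has a partition, possibly random, into at most $N$ classes, such that each $S_n$ contains the class of $n$.*

*Then*

$$E\,\frac1m\sum_{n\in I}|\operatorname{Av}_{S_n}e_\nu|\ \le\ \delta\,\big(\sqrt{4k+2}+N\big)\,m^{-1/4}.$$

*Proof.* Fix $n$, and put $\xi_\nu=e_\nu\mathbf 1\{\nu\in S_n\}$ and $U_n=\sum_{\nu\in I}\xi_\nu$. If $\nu$ is at distance more than $k$ from both $n$ and $\nu'$, then by (a) the centered vector $e_\nu$ is independent of $\mathbf 1\{\nu\in S_n\}\xi_{\nu'}$. Hence $E\langle\xi_\nu,\xi_{\nu'}\rangle=0$. At most $(4k+2)m$ pairs $(\nu,\nu')$ remain, so

$$(E|U_n|)^2\le E|U_n|^2\le(4k+2)m\delta^2 .$$

For any $t>0$,

$$|\operatorname{Av}_{S_n}e_\nu|\le\frac{|U_n|}{t}+\frac{\delta t}{|S_n|}, \tag{4}$$

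since the first term suffices when $|S_n|\ge t$, and the second when $|S_n|<t$. By (b), every class $G$ satisfies

$$\sum_{n\in G}\frac1{|S_n|}\le1, \tag{5}$$

so $\sum_{n\in I}1/|S_n|\le N$. Now sum (4) over $n$ with $t=m^{3/4}$, and take expectations. ∎

*Proof of Theorem 1.* The compact sets

$$\{(x,x'):|F^jx-F^jx'|\le\Delta\text{ for }|j|\le k\}$$

decrease to the diagonal, so the maximum $r_k$ of $|x-x'|$ on the $k$th set tends to $0$. If $\nu\in A_n$, then $|x_{\nu+j}-x_{n+j}|<5\delta<\Delta$ for $|j|\le k$, and so $|x_\nu-x_n|\le r_k$. Therefore

$$|\hat x_n-x_n|\le r_k+|\operatorname{Av}_{A_n}e_\nu| .$$

We apply Lemma 1 with $S_n=A_n$. Once $r_k<\delta$, the test $j=0$ in (3) can be replaced by the nonrandom condition $|x_\nu-x_n|<\delta$. Indeed, this condition implies the test, and it holds throughout $A_n$. This gives (a).

For (b), partition $\Lambda$ into $q$ cells of diameter less than $\delta$, and classify $n$ by the cells containing $x_{n-k},\dots,x_{n+k}$. Two indices in the same class pass all the tests in (3). The number of classes is at most $N=q^{2k+1}$, which is $m^{o(1)}$ by (2). Thus the bound of Lemma 1 tends to $0$. ∎

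## 3 Weak Orbit Separation

For $x,x'\in\Lambda$, write $g_j=|F^jx-F^jx'|$ for the gap between their orbits at time $j$.

**Definition 4.** $F$ has the *one-sided weak orbit separation property*, with threshold $\Delta$, if there is $\alpha\in(0,1]$ such that, whenever $a\le i\le b$ and $g_j\le\Delta$ for all $j\in[a,b]$,

$$g_j\ge\alpha g_i\ \text{ for all }j\in[a,i],\qquad\text{or}\qquad g_j\ge\alpha g_i\ \text{ for all }j\in[i,b]. \tag{6}$$

The weak orbit separation property of [4] implies this one, with the same threshold. For distinct points, that property requires $g_j>\alpha g_0$:

- from time $0$ forward to the first time the gap exceeds $\Delta$, if there is one;
- from time $0$ backward to the first such time, if there is one;
- at all times, if there is neither.

After shifting time so that $i=0$, each of these cases gives (6).

The next filter uses the observations around time $n$ more finely than Algorithm D does.

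**Smoothing Algorithm Q:** Partition $\mathbb R^d$ by a grid of cubes of diameter $\eta=k/\log m$. The *context* of $n\in I$ is the list of cubes containing $y_{n+j}$, $j\in J$. Put $\hat x_n=\operatorname{Av}_{C_n}y_\nu$, where

$$C_n=\{\nu\in I:\ \nu\text{ has the same context as }n,\ \ |y_\nu-y_n|<3\delta\}.$$

**Theorem 2.** *Let $F$ have the weak orbit separation property of [4], or just the one-sided property, with threshold $\Delta$. Let $\delta<\Delta/5$, and assume (2). Then Algorithm Q satisfies $ER_m\to0$, uniformly over orbits. In particular, it is weakly consistent.*

Contexts that omit the central observation come from universal denoising [8]; see also [1, 6]. The bound below on the total weight of an observation is of the kind used by Stone [7], and the covering argument is in the spirit of Bowen [2].

*Proof of Theorem 2.* Take $m$ so large that $\eta\le\delta/2$.

*The noise.* Partition $\Lambda$ into $q$ cells of diameter less than $\delta$, and classify $n$ by its context and the cell of $x_n$. The observations lie in a fixed bounded set, so for some constant $c$ there are at most $N=q(c/\eta)^{2kd}$ classes. Since $k\log(c/\eta)=\eta\log(c/\eta)\log m$ and $\eta\to0$, we have $N=m^{o(1)}$. The sets

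$$S_n=\{\nu\in I:\ \nu\text{ has the same context as }n,\ \ |x_\nu-x_n|<\delta\}$$

satisfy (a) and (b), and $S_n\subset C_n$. If $\nu\in C_n\setminus S_n$, then $|e_\nu|\le\delta\le|x_\nu-x_n|$. Hence

$$|\hat x_n-x_n|\le|\operatorname{Av}_{S_n}e_\nu|+2\operatorname{Av}_{C_n}|x_\nu-x_n| .$$

By Lemma 1 and the Cauchy–Schwarz inequality, it remains to show that

$$E\,\frac1m\sum_{n\in I}\operatorname{Av}_{C_n}|x_\nu-x_n|^2\longrightarrow0. \tag{7}$$

*The bias.* Let $T_n$ be the nonrandom set of $z\in\Lambda$ with $|F^jz-x_{n+j}|\le\Delta/2$ for all $j\in J$, and put

$$Z_n=\sup_{z\in T_n}\ \frac1k\Big|\sum_{j\in J}\langle F^jz-x_{n+j},\,e_{n+j}\rangle\Big| . \tag{8}$$

Let $\nu\in C_n$ and $u_j=x_{\nu+j}-x_{n+j}$. For $j\in J$ we have $|y_{\nu+j}-y_{n+j}|\le\eta$, so $|u_j|\le2\delta+\eta\le\Delta/2$. Thus $x_\nu\in T_n$ and $x_n\in T_\nu$. Also $|u_0|<5\delta<\Delta$, so (6) applies on $[-k,k]$ with $i=0$. It gives

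$$\alpha^2|x_\nu-x_n|^2\le\frac1k\sum_{j\in J}|u_j|^2=\frac1k\sum_{j\in J}\big\langle u_j,\ (y_{\nu+j}-y_{n+j})+e_{n+j}-e_{\nu+j}\big\rangle\le\Delta\eta+Z_n+Z_\nu .$$

Average this over $\nu\in C_n$ and sum over $n$. In the last term, a given $Z_\nu$ receives total weight $\sum_{n:\,\nu\in C_n}1/|C_n|$. This is at most $q$ by (5), because $|C_n|\ge|S_n|$ and the indices with the same context as $\nu$ form at most $q$ classes. So the left side of (7) is at most

$$\alpha^{-2}\Big(\Delta\eta+(1+q)\max_{n\in I}EZ_n\Big).$$

*The bound on $EZ_n$.* Fix $\varepsilon\in(0,\Delta)$, and partition $\Lambda$ into $p$ sets of diameter at most $\alpha\varepsilon$. Sort the points $z\in T_n$ into at most $p^3$ groups, according to the sets containing $F^{-k}z$, $z$ and $F^kz$. Two points of one group have $g_j\le\Delta$ for all $|j|\le k$. By (6),

$$g_i\le\alpha^{-1}\max(g_{-k},g_k)\le\varepsilon\qquad\text{for all }|i|\le k.$$

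Restricting the supremum in (8) to one fixed point from each group therefore changes it by at most $2\varepsilon\delta$. For a fixed $z$, the sum in (8) has $2k$ independent centered terms, each bounded by $\Delta\delta/2$. Hence

$$EZ_n\le2\varepsilon\delta+\frac{p^3\Delta\delta}{\sqrt{2k}} .$$

The number $p$ does not depend on $m$, on $n$, or on the orbit. Letting $m\to\infty$ and then $\varepsilon\to0$ proves (7). ∎

## 4 Examples: The Failure of Algorithm W

This section explains why the filter was changed. It is not used in the proofs above.

**Smoothing Algorithm W** ([4]): Put $\hat x_n=\operatorname{Av}_{B_n}y_\nu$, where $B_n$ consists of the $\lceil|A_n|/\log|A_n|\rceil$ indices $\nu\in A_n$ with the smallest values of $\sum_{|j|\le k}|y_{\nu+j}-y_{n+j}|^2$. Ties may be broken by any measurable rule.

Theorem 3 of [4] asserts that this filter is weakly consistent under weak orbit separation, for $\delta<\Delta/5$ and any windows satisfying (2).

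**Proposition 1.** *Assume (2).*

*(i) If $2^k=O(\log m)$ and $F$ has a fixed point, then for every $\delta>0$ Algorithm W fails to be weakly consistent for some i.i.d. mean zero errors bounded by $\delta$.*

*(ii) If $2^k/\log m$ is unbounded, then Algorithm W fails to be weakly consistent for some system with the one-sided property, some $\delta<\Delta/5$, and some i.i.d. mean zero errors bounded by $\delta$.*

Part (i) contradicts Theorem 3 of [4] as printed: take the identity map of a circle and $k=\lceil\log\log\log m\rceil$. The two parts together show that no choice of windows makes Theorem 2 true for Algorithm W.

*Proof of (i).* Take the constant orbit and a unit vector $v$. Let $e_n=\delta v$ with probability $1/20$, and $e_n=-\delta v/19$ otherwise. Then $A_n=I$, and all the $B_n$ have the same size $\beta\sim m/\log m$.

Call a block $(e_{n-k},\dots,e_{n+k})$ *typical* if at most a tenth of its entries equal $\delta v$. The binary entropy of $1/10$ is less than $0.47$, so there are at most $2^{0.47(2k+1)}=o(\log m)$ typical blocks. Hence only $o(m)$ indices have a typical block that occurs fewer than $\beta$ times. By the law of large numbers and Markov's inequality, only $o_P(m)$ indices have an atypical block.

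For every other $n\in I$, at least $\beta$ indices have sum of squares zero, and so $\hat x_n=y_n$. Thus $R_m\ge\delta/19-o_P(1)$. ∎

*Proof of (ii).* Let $\Sigma$ be the set of sequences $s\in\{-1,0,1\}^{\mathbb Z}$ whose zero and nonzero entries alternate. With $\lambda=1/100$, define

$$\pi(s)=\Big(\sum_{j\ge0}s_j\lambda^j,\ \sum_{j\ge1}s_{-j}\lambda^j\Big).$$

This map is continuous and injective, and $|\pi(s)-(s_0,0)|<0.015$. Let $F$ be the shift, transported to $\Lambda=\pi(\Sigma)$. Take $\Delta=1.9$ and $\delta=3/8<\Delta/5$.

We check (6) with $\alpha=1/2$. If $s$ and $s'$ have their zeros at opposite parities, then $0.97\le g_j\le1.03$ for all $j$, which suffices. If they are distinct and have the same zeros, let $\rho(j)$ be the distance from $j$ to the nearest place where they differ. Then

$$1.97\,\lambda^{\rho(j)}\le g_j\le3\,\lambda^{\rho(j)} .$$

If $g_j\le\Delta$ on $[a,b]$, the sequences agree there. A difference nearest to $i$ thus lies outside $[a,b]$, and $\rho(j)$ decreases as $j$ moves from $i$ toward it. This gives (6).

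Take any i.i.d. mean zero errors bounded by $0.03$, so that $|y_n-(s_n,0)|<0.05$ on the orbit of $\pi(s)$. Let $s$ vanish at odd places, and choose its other entries by fair coin tosses, independently of the errors.

Fix an even $n\in I$. Every odd $\nu\in I$ belongs to $A_n$, because $1.1<3\delta$. Hence $|B_n|\ge m/(3\log m)$ for large $m$. An even $\nu\ne n$ can belong to $A_n$ only if $s_{\nu+j}=s_{n+j}$ for all $|j|\le k$. This has probability at most $2^{-k}$, even when the windows overlap, since each successive comparison of signs involves a new toss. The proportion $\theta_n$ of even indices in $B_n$ therefore satisfies

$$E\theta_n\le3\,(m^{-1}+2^{-k})\log m,$$

and this bound tends to $0$ along a subsequence.

Since $|\hat x_n|\le0.05+\theta_n$ and $|x_n|\ge0.98$, we get $\limsup ER_m\ge0.46$, where the expectation includes the coin tosses. But $R_m$ is bounded, so weak consistency for every orbit would force this expectation to tend to $0$. ∎

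## 5 Concluding Remarks

(1) Lalley and Nobel [5] obtain almost sure convergence in Theorem 1. The argument of Lemma 1 gives this too. A term in the expansion of $E|U_n|^4$ vanishes if one of its four indices is at distance more than $k$ from $n$ and from the other three. Hence $E|U_n|^4=O(k^4m^2)$. Take $t=m^{4/5}$ in (4). The fourth moment of $m^{-1}\sum_n|U_n|/t$ is then $O(k^4m^{-6/5})$, which is summable, and the other term contributes at most $\delta Nm^{-1/5}$.

(2) Some restriction on the noise is needed, by Theorem 1 of [4]. For completeness, here is its likelihood ratio argument. Let the errors now be i.i.d. with a positive density $\phi$ such that $\int|\log(\phi(v+h)/\phi(v))|\,\phi(v)\,dv=O(|h|)$ as $h\to0$. Let $x\ne x'$ satisfy $\sum_{i\in\mathbb Z}|x_i-x_i'|<\infty$. The sum

$$L=\sum_{i\in\mathbb Z}\Big|\log\frac{\phi(e_i+x_i-x_i')}{\phi(e_i)}\Big|$$

is almost surely finite, since its terms are finite and, with finitely many exceptions, have summable means. For an event $H$ depending on finitely many observations, a change of density gives $P_{x'}(H)\ge E_x[e^{-L}\mathbf 1_H]$. So $P_x(H_m)\to1$ is incompatible with $P_{x'}(H_m)\to0$, and no estimator of the initial state is consistent at both $x$ and $x'$.

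(3) The example in Proposition 1(ii) satisfies Definition 4 above, but not the definition in [4] read literally. That reading excludes any system, such as a horseshoe, with pairs of orbits that separate, come arbitrarily close, and separate again. Since [4] means to include Axiom A systems, and uses only an alternative like (6), the one-sided property seems to be the one intended. We have not determined whether Algorithm W is consistent when the windows are long and, in addition, either the literal definition holds or $\delta/\Delta$ is smaller.

## References

[1] J. Batson and L. Royer. Noise2Self: blind denoising by self-supervision. arXiv:1901.11365, 2019.

[2] R. Bowen. Entropy-expansive maps. *Trans. Amer. Math. Soc.*, 164:323–331, 1972.

[3] S. P. Lalley. Beneath the noise, chaos. *Ann. Statist.*, 27:461–479, 1999.

[4] S. P. Lalley. Removing the noise from chaos plus noise. Version of November 5, 2000.

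[5] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.

[6] K. Sivaramakrishnan and T. Weissman. Universal denoising of discrete-time continuous-amplitude signals. arXiv:0807.3396, 2008.

[7] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–620, 1977.

[8] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory*, 51:5–28, 2005.
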